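# A Short Proof of Consistency for the Ferraty–Hall Model Choice Algorithm

Claude

*Autonomous unpublished manuscript*

> We give a short, self-contained proof that the variable selection algorithm of Ferraty and Hall finds the variables on which a nonparametric regression depends, and stops at the correct step, when dimension grows polynomially with sample size. Their uniform expansion of the cross-validation criterion is replaced by a one-sided inequality, obtained by treating the criterion as a quadratic form. The hypotheses of the original theorem are contradictory as printed. We therefore prove a corrected statement, and show by example why corrections are needed.

## 1. INTRODUCTION

Cross-validation has long been used to decide which variables should enter a nonparametric regression. Consistency results for a fixed number of variables include those of Zhang (1991) and Yao and Tong (1994). When variables are numerous, not all subsets can be examined. Ferraty *et al.* (2010) proposed adding variables one at a time. Ferraty and Hall (2014), referred to below as FH, proposed keeping a list of promising subsets and merging them in pairs.

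Theorem 1 of FH asserts that their algorithm identifies the $r$ relevant variables and stops at Step $r$. The argument there, the only one we know, rests on a sharp two-sided expansion of the criterion, uniform over polynomially many subsets. That expansion, FH(A.1), is stated with only an indication of proof. Deriving it would require bias and variance calculations for every subset, and in low dimensions its rate is incorrect.

Our proof does without it. Given the design, the estimation error of a subset makes a nonnegative contribution to the criterion. For a competing subset this contribution can simply be dropped, so bias has to be bounded only for subsets of the $r$ relevant variables. All random fluctuations are controlled by a classical inequality of Whittle (1960). Applying that inequality to the cross-validation of linear smoothers is an idea of Li (1987); see also Andrews (1991). The union bound over subsets and the induction over steps follow FH.

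Read literally, the theorem of FH is vacuously true, and its natural readings are false without further amendment. What we prove is thus the intended conclusion under corrected hypotheses. Section 2 describes the algorithm, and Section 3 states the result and lists every correction. The whole proof is in Appendix A, and counterexamples are in Appendix B. Our comments concern the arXiv text of FH.

## 2. METHODOLOGY

### 2.1 The criterion.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ is a $p$-vector. Put $R=\{1,\ldots,r\}$, with $r$ fixed. For a nonempty set $J$ of $\ell$ indices, let $X^J$ be the corresponding subvector. Let $\hat\gamma_J^{-i}$ be the local linear estimator of $\gamma_J(x)=E(Y\mid X^J=x)$, computed without the $i$th pair. It uses the product kernel $K(v)=\prod_jK_1(v_j)$ and a bandwidth $h$ equal to a constant multiple of $n^{-1/(\ell+4)}$. The criterion is
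$$
S(J)=\sum_{i=1}^n\{Y_i-\hat\gamma_J^{-i}(X_i^J)\}^2\,w_\ell(X_i^J),
$$
where $w_\ell$ is a weight function. Define the risk and excess risk by
$$
\rho(J)=E\big[\{Y-\gamma_J(X^J)\}^2\,w_\ell(X^J)\big],\qquad u(J)=\rho(J)-\rho(R).
$$

### 2.2 The algorithm.

The candidates at Step 1 are the singletons. At Step $\ell$ the candidates are ranked by $S$, the best is denoted by $\hat J_\ell$, and the best $\lfloor\sqrt q\rfloor$ are retained (all of them, if there are fewer). Here $q=q(n)$ is a computing budget. The candidates at Step $\ell+1$ are the unions of two distinct retained sets that have at most $s_{\ell+1}$ elements. Candidates at Step $\ell$ therefore satisfy $\ell\le|J|\le s_\ell$.

The algorithm stops, and returns $\hat J_\ell$, at the first $\ell$ for which Step $\ell+1$ has no candidates or
$$
S(\hat J_\ell)-S(\hat J_{\ell+1})\le t. \tag{2.1}
$$

FH use two versions. Their Section 5.3 and their proof treat the *graded* search, $s_\ell=\ell$. Their Section 2.3 describes the *unrestricted* search, $s_\ell=2^{\ell-1}$, in which no union is excluded. One argument will cover both. Let $k$ be the least $\ell$ with $s_\ell\ge r$, and put $s=s_{k+1}$. For the graded search, $k=r$ and $s=r+1$.

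## 3. THEORETICAL PROPERTIES

### 3.1 Main result.

The assumptions are stated in Section 3.2 and compared with those of FH in Section 3.3.

**Theorem 1.** *If (3.1) and (3.2) hold, then the following statements are true with probability converging to 1.*

*(i) The graded search stops at Step $r$ and returns $R$.*

*(ii) The unrestricted search stops at Step $1+\lceil\log_2r\rceil$ and returns a set containing $R$. That set equals $R$ if $r$ is a power of 2, or if $r\ge4$ and $\operatorname{var}(Y\mid X)$ is bounded away from zero.*

Part (i) is the conclusion of FH. When $R$ is returned, the final estimator coincides with that of an oracle who knows $R$.

### 3.2 Assumptions.

The law of $(X,Y)$ may depend on $n$. All bounds are uniform in $n$ and in the subsets concerned. The regularity conditions are:

**(3.1)**

- (a) $p=O(n^{B_1})$ for some $B_1>0$.
- (b) $Y=g(X^R)+\sigma(X)\epsilon$, where $g$ is bounded with two bounded derivatives, and $\sigma$ is bounded. The error $\epsilon$ is independent of $X$ and has a fixed law, with zero mean and $E|\epsilon|^{B_2}<\infty$. The constant $B_2$ is sufficiently large, depending on $r$, $B_1$ and $\eta$ below.
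- (c) For $|J|=\ell\le s$, the density of $X^J$ has bounded second derivatives, and lies between two positive constants on a fixed compact set $\mathcal S_\ell$.
- (d) $K_1$ is a bounded, symmetric, compactly supported probability density. Each $w_\ell$ is fixed, bounded and nonnegative, vanishes outside $\mathcal S_\ell$, and has positive integral.
- (e) For nonempty $A\subseteq R$, the function $\gamma_A$ has bounded second derivatives on a fixed neighbourhood of $\mathcal S_{|A|}$.

For some $\eta>0$, put $\delta_\ell=n^\eta\max\{n^{-1/2},n^{-4/(\ell+4)}\}$. The conditions on signal and threshold are:

**(3.2)**

- (a) $u(J)\ge0$ whenever $|J|\le s$. Moreover $u(J)\ge B_3>0$ whenever $|J|\le s_k$ and $J\not\supseteq R$.
- (b) For $\ell<k$ and each $A\subset R$ of size $s_\ell$, at most $\sqrt q$ sets $J$ with $\ell\le|J|\le s_\ell$ satisfy $u(J)<u(A)+\delta_{|A|}$.
- (c) $n\delta_r\le t\le B_5n$, where $B_5<B_3$.
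- (d) For each $\ell\le k-2$, some $A\subset R$ of size $s_{\ell+1}$ satisfies $u(J)\ge u(A)+\delta_{|A|}+t/n$ for all $J$ with $\ell\le|J|\le s_\ell$.

### 3.3 Discussion of assumptions.

We compare part (i) with FH. Conditions (3.1)(a)–(d) are all assumed there. We do not need their Hölder continuity of the kernel, differentiability of the weights, or restriction on the shape of $\mathcal S_\ell$.

Two slips in FH must be removed before their theorem has content. First, the stopping rule FH(2.3) compares a ratio not exceeding 1 with a threshold that diverges. We use the difference (2.1), which is on the scale of that threshold. Secondly, FH(5.4)(b) requires their approximation error $u_r(1,\ldots,r)$ to be positive, whereas it is zero because $\gamma_R=g$. One can either exempt $R$ from that condition, or replace $u_\ell$ in it by the gain $u_0-u_\ell$, where $u_0=\operatorname{var}g(X^R)$. We consider both repairs. The remaining differences are as follows.

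*Weights.* FH(A.1) presupposes that $E\,w_\ell(X^J)=1$ and that the weighted noise variance is the same for all $J$. In that case our $u$ equals their $u_\ell$, and (3.2)(a) is FH(5.4)(a). Without some such requirement the conclusion fails (Example 1).

*Threshold.* For $r\ge4$, condition (3.2)(c) is FH(5.5)(d) at $\ell=r$. For $r\le3$ it raises the lower limit to $n^{\eta+1/2}$. The conclusion can fail whenever $t=O(n^{1/2})$ (Example 2).

*Early stopping.* Condition (3.2)(d) is new, and is empty for $r\le2$. Without it the search can stop too soon (Example 3).

*Screening.* Under the first repair, FH(5.4)(a) and FH(5.5)(d) show that FH(5.4)(b) counts every set other than $R$. There are then fewer than $\sqrt q$ sets of each size $\ell<r$, and (3.2)(b) is automatic. Under the second repair, (3.2)(b) follows as soon as each proper subset $A$ of $R$ has gain at least $2\delta_{|A|}$. Indeed, every $J$ counted in (3.2)(b) then has gain above $\delta_{|A|}$, and so is counted by FH. Some such margin is needed (Example 4).

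*Smoothness.* Condition (3.1)(e) is not listed by FH, but their Section 5.3 relies on it, for all subsets, in taking the bias to be $O(h^2)$. If $X^R$ is confined to a fixed bounded set, it follows from (3.1)(b) and (c) by differentiating under the integral sign. It is the only addition for which we give no counterexample.

Finally, the conclusion of (i) cannot be transferred to the unrestricted search. For $r\ge4$, part (ii) shows that this search stops before Step $r$. For $r=3$ it can return a superfluous variable (Example 2).

## APPENDIX A: PROOF OF THEOREM

Decreasing $\eta$ only weakens (3.2), so assume that $\eta<\min\{1/18,4/(r+4)\}$. Then $\delta_r\to0$. Fix $m\ge2$ with $m\eta>sB_1$, and take $B_2\ge2m$. Throughout, $n$ is large and $C$ denotes positive constants not depending on $n$ or $J$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_m$ for the Euclidean, operator, Frobenius and $L^m$ norms.

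Besides the inequalities of Bernstein and Hoeffding, we use Theorem 2 of Whittle (1960) in the following form. Let $\xi$ have independent, zero-mean components, and let the vector $a$ and the matrix $G$ be nonrandom. Then
$$
\|a^{\rm T}\xi\|_m\le C_m|a|\max_i\|\xi_i\|_m,\qquad
\|\xi^{\rm T}G\xi-E\,\xi^{\rm T}G\xi\|_m\le C_m\|G\|_F\max_i\|\xi_i\|_{2m}^2. \tag{A.1}
$$

### A.1 The smoothing matrix.

Fix $J$ with $|J|=\ell\le s$. Put $Z_i=X_i^J$ and $N=nh^\ell\asymp n^{4/(\ell+4)}$, and let $K$ vanish outside the ball of radius $\lambda$. Define the matrix $L$ by $\hat\gamma_J^{-i}(Z_i)=\sum_jL_{ij}Y_j$ when $Z_i\in\mathcal S_\ell$, its other rows being zero. Thus $L_{ii}=0$, and $L_{ij}=0$ if $|Z_i-Z_j|>\lambda h$. The first lemma is of a standard type; compare Tsybakov (2009, Section 1.6).

**Lemma 1.** *There is an event $\mathcal E_J$, determined by $Z_1,\ldots,Z_n$ and of probability at least $1-Cne^{-N/C}$, on which the following hold. The matrix $L$ is well defined, $|L_{ij}|\le C/N$, and each row and column has at most $CN$ nonzero entries. Also $\sum_jL_{ij}P(Z_j)=P(Z_i)$ for all affine $P$ and all $Z_i\in\mathcal S_\ell$.*

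*Proof.* Let $f$ be the density of $Z_i$. For $x\in\mathcal S_\ell$ and unit vectors $v$, Taylor's theorem gives $0\le f(x+v)\le C+v^{\rm T}\nabla f(x)$. So $\nabla f$ is bounded on $\mathcal S_\ell$, and $f$ lies between positive constants on a fixed neighbourhood of $\mathcal S_\ell$. Put
$$
z_{ij}=\begin{pmatrix}1\\(Z_j-Z_i)/h\end{pmatrix},\qquad K_{ij}=K\{(Z_j-Z_i)/h\},\qquad M_i=\sum_{j\ne i}K_{ij}z_{ij}z_{ij}^{\rm T},
$$
and let $n_i$ count the $j\ne i$ with $|Z_j-Z_i|\le\lambda h$.

Condition on a value of $Z_i$ within $\lambda h$ of $\mathcal S_\ell$. Then $En_i\le CN$. The least eigenvalue of $EM_i$ is at least $N/C$, because $\int K(v)(1,v^{\rm T})^{\rm T}(1,v^{\rm T})\,dv$ is positive definite. Both $n_i$ and the entries of $M_i$ are sums of independent bounded variables with total variance $O(N)$. By Bernstein's inequality, each is within any prescribed multiple of $N$ of its mean, except with probability $2e^{-N/C}$. Hence, with the stated probability, $n_i\le CN$ and $\|M_i^{-1}\|\le C/N$ for all such $i$.

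For $Z_i\in\mathcal S_\ell$ and $j\neq i$, least squares gives $L_{ij}=K_{ij}e^{\rm T}M_i^{-1}z_{ij}$, where $e=(1,0,\ldots,0)^{\rm T}$. This bounds the entries. It also gives $\sum_jL_{ij}z_{ij}=e$, which is the assertion about affine functions. Row $i$ has at most $n_i$ nonzero entries. Column $j$ vanishes unless $Z_j$ is within $\lambda h$ of $\mathcal S_\ell$, and then has at most $n_j$. ∎

On $\mathcal E_J$ the absolute row and column sums of $L$ are bounded. Therefore $\|L\|\le C$, and also $\|L\|_F^2\le Cn/N$.

### A.2 A one-sided comparison.

**Lemma 2.** *Under (3.1), with probability converging to 1,*
$$
S(J)-S(A)>n\{u(J)-u(A)-\delta_{|A|}\} \tag{A.2}
$$
*for all nonempty $J$ and $A$ with $|J|\le s$ and $A\subseteq R$.*

*Proof.* Fix $J$ and work on $\mathcal E_J$. Put $\gamma_i=\gamma_J(Z_i)$, $\xi_i=Y_i-\gamma_i$, $b=\gamma-L\gamma$ and $W=\operatorname{diag}\{w_\ell(Z_i)\}$. The $\gamma_i$, and hence the $b_i$, are bounded. Given $Z=(Z_1,\ldots,Z_n)$, the $\xi_i$ are independent, with zero means and bounded moments of order $2m$. Let $v_i$ be their conditional variances.

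The vector of residuals is $b+(I-L)\xi$. Put $G=L^{\rm T}WL-2WL$ and expand the square. Since $L$ has zero diagonal, we obtain $S(J)=T(J)+D(J)+\Delta(J)$, where
$$
T=\sum_iW_{ii}\xi_i^2,\qquad D=\sum_iW_{ii}\Big(b_i^2+\sum_jL_{ij}^2v_j\Big)\ge0,
$$
$$
\Delta=2b^{\rm T}W(I-L)\xi+\xi^{\rm T}G\xi-E(\xi^{\rm T}G\xi\mid Z).
$$
As $\|L\|\le C$, we have $\|G\|_F\le C\|L\|_F$. So (A.1), applied conditionally on $Z$, gives
$$
E(|\Delta|^m\mid Z)^{1/m}\le C(|Wb|+\|L\|_F)\le Cn^{1/2}. \tag{A.3}
$$
The sum $T$ is defined on the whole sample space, and has independent terms with mean $\rho(J)$ and bounded $m$th moment. So (A.1) also gives $\|T-n\rho(J)\|_m\le Cn^{1/2}$. By Markov's inequality and Lemma 1,
$$
|S(J)-n\rho(J)-D(J)|\le\tfrac13n^{\eta+1/2} \tag{A.4}
$$
outside an event of probability $O(n^{-m\eta})$. There are $O(n^{sB_1})$ sets $J$. Hence, with probability converging to 1, all the events $\mathcal E_J$ and all the bounds (A.4) hold together.

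Now let $A\subseteq R$ have size $\ell$. Subtract from $\gamma_A$ its tangent plane at $Z_i\in\mathcal S_\ell$. Lemma 1 and (3.1)(e) then give $|b_i|\le Ch^2$, whence
$$
D(A)\le C(nh^4+n/N)\le Cn^{\ell/(\ell+4)}<\tfrac13n\delta_\ell. \tag{A.5}
$$
Apply (A.4) to $J$ and to $A$, and drop $D(J)\ge0$. Since $n^{\eta+1/2}\le n\delta_\ell$, this proves (A.2). ∎

### A.3 Completion of the proof.

Suppose that (A.2) holds, and run the steps without regard to the stopping rule.

*The relevant sets survive.* Let $\ell<k$, and let $A\subset R$ be a candidate of size $s_\ell$ at Step $\ell$. By (A.2), any candidate $J$ with $S(J)\le S(A)$ has $u(J)<u(A)+\delta_{|A|}$. By (3.2)(b) there are at most $\sqrt q$ of these, including $A$, so $A$ is retained. Every subset of $R$ of size $\min(s_{\ell+1},r)$ is a union of two distinct subsets of size $s_\ell$. By induction, all subsets of $R$ of size $\min(s_\ell,r)$ are candidates at Step $\ell$, for each $\ell\le k$.

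*The search does not stop early.* For $\ell\le k-2$, the set $A$ in (3.2)(d) is a candidate at Step $\ell+1$. So (A.2) gives
$$
S(\hat J_\ell)-S(\hat J_{\ell+1})\ge S(\hat J_\ell)-S(A)>t.
$$
Next, if $|J|\le s_k$ and $J\not\supseteq R$, then (A.2) and (3.2)(a), (c) give
$$
S(J)-S(R)>n(B_3-\delta_r)>t.
$$
Since $R$ is a candidate at Step $k$, this shows both that the search passes Step $k-1$ and that $\hat J_k\supseteq R$.

*The search stops at Step $k$.* If Step $k+1$ has candidates, then $u(\hat J_{k+1})\ge0$, and (A.2) gives
$$
S(\hat J_k)-S(\hat J_{k+1})\le S(R)-S(\hat J_{k+1})<n\delta_r\le t.
$$

If $s_k=r$ then $\hat J_k=R$. This proves (i), and all of (ii) except its last clause.

For that clause, let $J\supsetneq R$ have size $\ell$, where $5\le\ell\le s_k$. The $v_j$ are now bounded away from zero. For $Z_i\in\mathcal S_\ell$, row $i$ of $L$ sums to 1 and has at most $CN$ nonzero entries, so $\sum_jL_{ij}^2\ge1/(CN)$. By Hoeffding's inequality, with probability converging to 1, $\sum_iW_{ii}\ge n/C$ for all such $J$. Thus $D(J)\ge n^{\ell/(\ell+4)}/C$. This is of larger order than both $D(R)$ and $n^{\eta+1/2}$, because $\ell>r$ and $\ell/(\ell+4)\ge\frac12+\frac1{18}$. Since $u(J)\ge0$, (A.4) gives $S(J)>S(R)$. ∎

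## APPENDIX B: COUNTEREXAMPLES

Nothing here is used in Appendix A. Unless otherwise stated, $p=n$, $\sigma\equiv1$, the components of $X$ and the error $\epsilon$ are independent standard normal, and $\sqrt q=n2^p$, so that no candidate is discarded. Let $\psi$ be a smooth, odd, compactly supported function with $E\psi(\epsilon)^2=1$. Let $w_\ell$ be the indicator of a large ball centred at the origin, divided by the probability of that ball. Choosing the ball large makes $u$ as close as we wish to its unweighted value.

For small $\eta$, Examples 1–3 satisfy the conditions of FH under either repair. In all the examples $\gamma_J$ is smooth. So (A.3) and the argument for (A.5) give, for each fixed $J$ of size $\ell$,
$$
S(J)=T(J)+D(J)+o_p(n^{1/2}),\qquad P\{0\le D(J)\le Cn^{\ell/(\ell+4)}\}\to1. \tag{B.1}
$$

**Example 1.** Take $r=1$, $g=\psi$ and $t=n/4$, and halve $w_2$. Halving has no effect on the conditions of FH. However, $S(\{1\})-S(\{1,2\})=n/2+o_p(n)$, so the search fails to stop at Step 1.

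**Example 2.** Take $r\le3$, $g(x)=\sum_{j\le r}\psi(x_j)$ and $R'=R\cup\{r+1\}$. Then
$$
T(R)-T(R')=\sum_i\{w_r(X_i^R)-w_{r+1}(X_i^{R'})\}\,\epsilon_i^2
$$
has independent terms with zero mean and fixed positive variance. By (B.1) and the central limit theorem, for every $c$ the probability that $S(R)-S(R')>cn^{1/2}$ stays bounded away from zero. Hence the conclusion of (i) fails if $t=O(n^{1/2})$, although FH(5.5)(d) allows such thresholds. For $r=3$ the unrestricted search has both $R$ and $R'$ as candidates at Step 3, and prefers $R'$ with nonvanishing probability. The same $n^{1/2}$ fluctuations, in $T(R)$, contradict the rate in FH(A.1).

**Example 3.** Take $r=3$, $t=n/2$ and
$$
g(x)=10^{-1/2}\sum_{j\le3}\psi(x_j)+\psi(x_1)\psi(x_2)\psi(x_3).
$$
For $J\not\supseteq R$, the value of $u(J)$ is close to $1+|R\setminus J|/10$, so we may take $B_3=1$. By Lemma 2, $S(\{1\})-S(J)<t$ for all pairs $J$, with probability converging to 1. The search then stops at Step 1.

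**Example 4.** Take $r=2$, $t=n/4$ and $g(x)=\psi(x_1)\psi(x_2)$. Let $w_2$ be smooth and radial, with a disc as its support and with mean 1 under the standard normal law. Put $w_1(x)=Ew_2(x,\epsilon)$. Since $w_1-1$ is even and changes sign, we can choose $\psi$ so that also $E\{w_1(\epsilon)\psi(\epsilon)^2\}=1$. Give the first two components of $X$ the density $\phi(1+\theta\psi)$, where $\phi$ is the standard normal density and $\theta=n^{-3/8}$.

Among singletons and pairs, the gain is $\theta^2-\theta^4$ if $|J\cap R|=1$, and zero if $J\cap R=\emptyset$. For $\eta<1/20$ the second repair of FH(5.4)(b) therefore counts only $\{1\}$, $\{2\}$ and $R$. It holds for every $q\to\infty$.

Since $\gamma_{\{j\}}=O(\theta)$ and $n\theta^2=o(n^{1/2})$, (B.1) gives
$$
V_j:=n^{-1/2}\Big\{S(\{j\})-\sum_iY_i^2\Big\}=n^{-1/2}\sum_i\{w_1(X_{ij})-1\}Y_i^2+o_p(1).
$$
The summands have zero mean for every $j$, and are uncorrelated across $j\ge3$. So $V_1=O_p(1)$, while $V_3,V_4,\ldots$ converge in finite-dimensional distribution to independent copies of a nondegenerate normal variable. The number of $j$ with $V_j<V_1$ thus diverges in probability. If $q$ diverges slowly enough, variable 1 is discarded at Step 1 with probability converging to 1.

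## REFERENCES

Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. *J. Econometrics*, **47**, 359–377.

Ferraty, F., Hall, P. (2014). An algorithm for nonlinear, nonparametric model choice and prediction. arXiv:1401.8097.

Ferraty, F., Hall, P., Vieu, P. (2010). Most-predictive design points for functional data predictors. *Biometrika*, **97**, 807–824.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, **15**, 958–975.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.*, **5**, 302–305.

Yao, Q., Tong, H. (1994). On subset selection in non-parametric stochastic regression. *Statistica Sinica*, **4**, 51–70.

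Zhang, P. (1991). Variable selection in nonparametric regression with continuous covariates. *Ann. Statist.*, **19**, 1869–1882.
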